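# Optimal Pricing with Network Effects beyond Logit: A Single Best Seller under Probit and Related Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller that prices $n$ substitutable products with linear network effects and can select among demand equilibria. For multinomial logit demand and identical products, Du, Cooper and Wang (2016) proved that the seller either treats all products alike, or creates one best seller and treats the others alike. We prove that this structure extends to an infinite-dimensional class of random utility models. It holds at every local maximum of revenue if product tastes are i.i.d. with a smooth, convex and log-concave reversed hazard rate and the no-purchase utility is constant. It also holds for the multinomial probit model with i.i.d. product tastes and an independent normal no-purchase utility of any variance.

For local maxima, neither curvature requirement can be relaxed by any fixed amount. For global maxima, a log-concave taste density is not enough: every division of the products into price tiers is optimal for some such density. The logit conclusion that the best seller is discounted does not carry over. Under probit demand with strong network effects, the best seller is the most expensive product if the no-purchase utility varies less than the product tastes. We also treat heterogeneous products whose network effects are no stronger than the best seller's.

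**Keywords:** Pricing, Probit Model, Random Utility, Network Effects, Revenue Management

## 1 Introduction

When a product becomes more valuable as more people use it, a firm with several such products faces a tradeoff. Concentrating customers on one product creates network value, while spreading them out gives a better match to individual tastes. Many compromises are conceivable. The firm could promote two or three products, or arrange its line in a ladder of tiers.

Du, Cooper and Wang (2016) found that under the multinomial logit (MNL) model these compromises are never optimal. With identical products, either all prices are equal, or exactly one product is discounted and the rest share a single price. Their proof relies on a special feature of MNL: once total sales are fixed, revenue is a sum of explicit one-variable functions. This feature is lost when Gumbel tastes are replaced by, say, normal tastes. We therefore ask three questions. (1) Does the single best seller survive outside logit? (2) Which property of tastes is responsible for it? (3) Is the best seller always discounted?

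For the first two questions, let product tastes be i.i.d. with distribution function $F$ and density $f$, and put $\lambda(x)=f(-x)/F(-x)$. The relevant condition is
$$0\le \lambda\lambda''/(\lambda')^2\le 1 .$$
Gumbel tastes sit exactly at the upper bound, and normal tastes lie strictly inside. Under this condition, with identical products and a constant no-purchase utility, every local maximum of revenue has sales $q_1\ge q_2=\dots=q_n$. For normal tastes the same holds with a normal no-purchase utility. The $n$-product probit problem thus reduces exactly to two variables, at every strength of the network effect.

The condition is tight in the following sense. If either bound is relaxed by any fixed amount, then local maxima can have arbitrary tiers. If we assume only a log-concave density, then global maxima can have arbitrary tiers. By contrast, a welfare maximizer creates at most one best seller whenever $F$ is strictly log-concave.

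The answer to the third question is no. Suppose product tastes are $N(0,1)$ and the no-purchase utility is $N(0,\sigma^2)$. As the network effect grows, the price of the other products divided by that of the best seller tends to $2\sigma^2/(1+\sigma^2)$.

Technically, we never invert the demand system. We view choice as a race between independent arrival times, as in Marley and Colonius (1992). We hold the distribution of the winning time fixed and extend the first-order condition to a hypothetical product of any mean utility. This places all $n$ products on one curve. The central step is an inequality for the chords of that curve that end at the best seller.

We now review related work. Logit models with network effects appear in Anderson et al. (1992) and Brock and Durlauf (2002). The closest work is Du et al. (2016), whose pattern also appears in the mean-field Potts model (Ellis and Wang 1990). Later papers address assortment (Wang and Wang 2017), worst-case equilibria for one product (Du et al. 2018), mixed logit demand for one product (Nosrat et al. 2021), local network effects (Gopalakrishnan et al. 2023), nonlinear effects (Maldonado et al. 2020), and competition (Chen and Chen 2021, Peitz and Sato 2024). These papers build on logit demand.

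For general tastes, Tan and Zhou (2021) study symmetric equilibria between competing platforms. Lee and Lucas (2014) study customer equilibria without an optimizing seller. They find one dominant alternative in examples with logistic tastes, and hierarchies with bimodal tastes. Our Proposition 5.3 proves the former pattern for all strictly log-concave $F$. Without network effects, ours is the unit-demand pricing problem with i.i.d. values. That problem is NP-hard for general discrete distributions (Chen et al. 2014), and a single price is nearly optimal for many products under a monotone hazard rate (Cai and Daskalakis 2011). We know of no earlier exact structure theorem for multi-product probit pricing with network effects.

Section 2 presents the model. Sections 3 and 4 treat homogeneous and heterogeneous products. Section 5 examines the limits of the structure, and Section 6 concludes. Proofs not given in the text are in the appendices.

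## 2 The General Model

A seller offers $n\ge2$ products to a unit mass of customers. A customer obtains utility $u_0=\varepsilon_0$ from not purchasing, and utility
$$u_i=v_i+\varepsilon_i,\qquad v_i=y_i-p_i+\alpha_iq_i$$
from product $i$. Here $y_i\in\mathbb R$ is quality, $p_i$ is price, $q_i$ is sales, and $\alpha_i\ge0$ measures the network effect. The variables $\varepsilon_0,\dots,\varepsilon_n$ are independent with finite means. The tastes $\varepsilon_1,\dots,\varepsilon_n$ have a common distribution $F$ with a positive, bounded, continuous density $f$.

Let $q_j(\mathbf v)$ be the probability that option $j\in\{0,\dots,n\}$ has the highest utility. As in Du et al. (2016), the seller chooses prices together with an equilibrium at those prices. This amounts to choosing $\mathbf v$ and charging $p_i=y_i+\alpha_iq_i(\mathbf v)-v_i$. The problem is
$$\max_{\mathbf v\in\mathbb R^n}\ \pi(\mathbf v)=\sum_{i=1}^n q_i(\mathbf v)\big(y_i+\alpha_iq_i(\mathbf v)-v_i\big).\tag{P}$$
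An *optimal solution* is a global maximizer. Given $\mathbf v$, we label the products so that $v_1\ge\dots\ge v_n$.

Define $\Lambda(x)=-\log F(-x)$ and $\lambda=\Lambda'$. Then $\lambda$ is the hazard rate of $-\varepsilon_i$, which is the reflected reversed hazard rate of $\varepsilon_i$. The following assumptions apply only where invoked.

**Assumption 1.** The function $\lambda$ is $C^2$, $\lambda'>0$, and the curvature index $\rho=\lambda\lambda''/(\lambda')^2$ satisfies $0\le\rho\le1$. That is, $\lambda$ is increasing, convex and log-concave.

**Assumption 2.** Either $\varepsilon_0$ is constant, or $-\varepsilon_0$ has a nondecreasing $C^1$ hazard rate $\lambda_0$ on $\mathbb R$. We normalize a constant $\varepsilon_0$ to zero.

Standard Gumbel tastes have $\lambda(x)=e^x$ and $\rho\equiv1$. For standard normal tastes it is known (see Sampford 1953) that
$$\lambda(x)>x,\qquad 0<\lambda'<1,\qquad \lambda''>0 .\tag{1}$$
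Since $(\log\lambda)''=\lambda'-1$ in this case, Assumption 1 holds. More generally, every positive $C^1$ function $\tau$ with $0\le\tau'\le1$ gives an example through $\lambda/\lambda'=\tau$.

Let $T_j=-u_j$ and $T=\min_jT_j$. Let $I$ be the minimizing index, and let $S(s)=P(T>s)$. For $i\ge1$, the time $T_i$ has hazard rate $\lambda_i(s)=\lambda(s+v_i)$. Holding $\mathbf v$ fixed, define for $x\le v_1$
$$Q(x)=E\,\Lambda(T+x)=\int\lambda(s+x)S(s)\,ds,\qquad D(x)=E\,\lambda(T+x).$$

**Lemma 2.1.**

*(a) The map $\mathbf q(\cdot)$ is $C^1$ and $q_i=Q(v_i)$. For $j\in\{0,\dots,n\}\setminus\{i\}$,*
$$\partial q_j/\partial v_i=-E[\lambda(T+v_i);I=j].$$

*(b) If $v_1=v_2$, then $\mathbf d=(1,-1,0,\dots,0)$ is an eigenvector of the Jacobian $J$ of $(q_1,\dots,q_n)$, with eigenvalue $D(v_1)$.*

*(c) Problem (P) has an optimal solution. Moreover, $\pi(\mathbf v)\le\sum_i\alpha_iq_i^2-v_1^++C$, where $C$ does not depend on $\mathbf v$ or the $\alpha_i$.*

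Since $Q$ is strictly increasing, $q_i>q_j$ if and only if $v_i>v_j$.

## 3 The Homogeneous Case

Suppose that $y_i=y$ and $\alpha_i=\alpha$ for all $i$. The following is our main result.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $\mathbf v$ be any local maximizer of $\pi$.*

*(a) Either $q_1=\dots=q_n$ or $q_1>q_2$.*

*(b) We have $q_2=\dots=q_n$ and $p_2=\dots=p_n$ in each of the following cases:*

- *(i) $\varepsilon_0$ is constant;*
- *(ii) $F$ is Gumbel;*
- *(iii) $F$ is normal and $\lambda_0$ is convex, as it is when $\varepsilon_0$ is normal;*
- *(iv) $\varepsilon_0$ has distribution $F$ and $q_1\ge q_0$.*

*(c) If $\alpha\le1/(4\int f^2)$, then all sales and all prices are equal. Along optimal solutions, $q_1\to1$ as $\alpha\to\infty$.*

Case (ii) contains the MNL model. Cases (i) and (iii) together cover every probit model in which the net tastes $\varepsilon_i-\varepsilon_0$ are exchangeable with correlation in $[0,1)$. In cases (i)–(iii), problem (P) can be solved by searching over $(v_1,v_2)$ alone. Each revenue evaluation takes two one-dimensional integrals, whatever the value of $n$.

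We next consider prices. Under MNL, a single best seller is always the cheapest product (Du et al. 2016, Theorem 3.2).

**Theorem 3.2.** *Let $\varepsilon_i\sim N(0,1)$ for $i\ge1$, and let $\varepsilon_0\sim N(0,\sigma^2)$ with $\sigma\ge0$. Fix $n$ and $y$. Along optimal solutions, as $\alpha\to\infty$,*
$$\frac{p_1}{\alpha}\to1,\qquad \frac{p_2}{p_1}\to\frac{2\sigma^2}{1+\sigma^2}.$$
*Thus, for large $\alpha$, the best seller is the most expensive product if $\sigma<1$ and the cheapest if $\sigma>1$.*

The reason is that the price of a minor product reflects the sales it takes from the best seller. Under MNL, nearly all of its marginal customers come from the best seller once $q_1$ is close to one. Under probit, the limiting fraction is only $\sigma^2/(1+\sigma^2)$.

We now give the main steps of the proof of Theorem 3.1. The next three results use Assumptions 1 and 2, but not homogeneity. Fix a stationary point $\mathbf v$ of $\pi$, and define the *margins*
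$$m_0=0,\qquad m_i=y_i+2\alpha_iq_i-v_i .$$
For $x\le v_1$, let
$$M(x)=\frac{Q(x)+E[m_I\lambda(T+x)]}{D(x)},\qquad K(x)=x+M(x),$$
and
$$A(x)=E[(m_1-m_I)\lambda(T+x)]=Q(x)+\big(m_1-M(x)\big)D(x).\tag{2}$$

**Lemma 3.3.** *We have $M(v_i)=m_i>0$ for all $i\ge1$, and $M(x)\le m_1$ for all $x\le v_1$. The function $Q$ is strictly convex with derivative $D$, and $A$ is convex. If $\varepsilon_0$ is constant or $F$ is Gumbel, then $M$ is nondecreasing.*

Thus all products lie on the curve $x\mapsto(Q(x),K(x))$, with $K(v_i)=y_i+2\alpha_iq_i$. Consider the slope of the chord that ends at product 1:
$$g(x)=\frac{K(v_1)-K(x)}{q_1-Q(x)}\quad(x<v_1),\qquad g(v_1)=\frac{2D(v_1)-A'(v_1)}{D(v_1)^2}.$$
Here $A'(v_1)$ is the left derivative. The value $g(v_1)$ governs ties for first place.

**Lemma 3.4.** *If $\mathbf v$ is a local maximizer and $v_i=v_1$ for some $i\ne1$, then $g(v_1)\ge\alpha_1+\alpha_i$.*

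**Proposition 3.5.** *If $x<x'\le v_1$ and $g(x)\le g(x')$, then $g(x)D(x')\le1$ and $M(x)>M(x')$.*

*Proof.* Let $\bar D(x)$ and $\bar A(x)$ be the difference quotients of $Q$ and $A$ between $x$ and $v_1$. At $x=v_1$, let them be the left derivatives. By Lemma 3.3, $\bar D$ is strictly increasing and $\bar A$ is nondecreasing. For $x<v_1$, put $r=(m_1-M(x))/(v_1-x)\ge0$. Then $g\bar D=1+r$, and (2) gives $\bar A=\bar D-rD$. Hence
$$\bar A=D+\bar D-gD\bar D .\tag{3}$$
This identity also holds at $v_1$, by the definition of $g(v_1)$.

Let $\theta=g(x)$, so that $\theta\bar D(x)\ge1$ and $\theta>0$. By (3) and $g(x')\ge\theta$,
$$\big(\theta\bar D(x)-1\big)\big(\theta D(x)-1\big)=1-\theta\bar A(x)\ \ge\ 1-\theta\bar A(x')\ \ge\ \big(\theta\bar D(x')-1\big)\big(\theta D(x')-1\big).$$
We have $0\le\theta\bar D(x)-1<\theta\bar D(x')-1$ and $D(x)<D(x')$. If $\theta D(x')>1$, the right side would strictly exceed the left side. Therefore $\theta D(x')\le1$. It follows that
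$$K(x')-K(x)=\theta\big(q_1-Q(x)\big)-g(x')\big(q_1-Q(x')\big)\le\theta\big(Q(x')-Q(x)\big)<\theta D(x')(x'-x)\le x'-x .$$
This says that $M(x')<M(x)$. ∎

With homogeneous products, $g(v_i)=2\alpha$ whenever $v_i<v_1$. Suppose $v_1=v_2>v_n$. Then $g(v_n)\le g(v_1)$ by Lemma 3.4, so Proposition 3.5 gives $M(v_n)>m_1$. This contradicts Lemma 3.3 and proves part (a).

Next suppose $v_1>v_2>v_n$. Applying the proposition to $v_n$ and each $v_j\in(v_n,v_1)$ gives
$$m_1\ge m_n\ge m_j\quad(j\ge2),\qquad m_n>m_2 .\tag{4}$$
In cases (i) and (ii) this is impossible, because $M$ is nondecreasing. Appendix B excludes (4) in cases (iii) and (iv), and proves part (c).

## 4 The Heterogeneous Case

We now allow the $y_i$ and $\alpha_i$ to differ. Fix an optimal solution and its functions $Q$, $D$ and $K$. By Lemma 3.3, $v_i$ solves
$$K(x)-2\alpha_iQ(x)=y_i .\tag{5}$$
Under MNL, $D=Q$ and $M$ is constant, so (5) says that $2\alpha_iq-\log q$ equals a constant. That equation can have a low and a high root, and the high root satisfies $2\alpha_iq>1$. Accordingly, we call product $i$ *boosted* if $v_i$ is not the smallest solution of (5) and $2\alpha_iD(v_i)>1$. For MNL this is the notion used by Du et al. (2016).

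**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let product 1 be a best seller at an optimal solution. Let $i\neq1$ satisfy $\alpha_i\le\alpha_1$.*

*(a) Product $i$ is not boosted.*

*(b) If $\varepsilon_0$ is constant or $F$ is Gumbel, then $v_i$ is the smallest solution of (5).*

*Proof.* We first show that $g(v_i)\ge\alpha_1+\alpha_i$. If $v_i=v_1$, this is Lemma 3.4. Otherwise, exchanging $v_1$ and $v_i$ exchanges $q_1$ and $q_i$ and cannot raise revenue. Hence
$$y_1-y_i+(\alpha_1-\alpha_i)(q_1+q_i)\ge0,\tag{6}$$
and so
$$g(v_i)(q_1-q_i)=y_1-y_i+2\alpha_1q_1-2\alpha_iq_i\ge(\alpha_1+\alpha_i)(q_1-q_i).$$

Now suppose that $x<v_i$ also solves (5). Then
$$\big(g(x)-2\alpha_i\big)\big(q_1-Q(x)\big)=\big(g(v_i)-2\alpha_i\big)(q_1-q_i)\ge0 .$$
Since $q_1-Q(x)>q_1-q_i$, we obtain $2\alpha_i\le g(x)\le g(v_i)$. Proposition 3.5 gives $2\alpha_iD(v_i)\le1$, which proves (a). It also gives $M(x)>M(v_i)$, which Lemma 3.3 excludes under the hypotheses of (b). ∎

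The condition $\alpha_i\le\alpha_1$ holds for all $i$ if the network parameter is common, whatever the qualities. By (6), it also holds for all $i$ if some product has both the highest quality and the strongest network effect. In these settings at most one product is boosted. Under the hypotheses of (b), identical products among $2,\dots,n$ then receive identical prices.

## 5 Limits of the Structure

We return to homogeneous products. A solution has *tiers* $(n_1,\dots,n_k)$ if the products form $k$ groups of these sizes, listed in decreasing order of sales, with prices and sales equal within groups and different across groups.

### 5.1 The Curvature Condition

Theorem 3.1(b) permits only the tiers $(n)$ and $(1,n-1)$. The next result shows that both bounds in Assumption 1 are needed for that theorem.

**Theorem 5.1.** *Let $\varepsilon_0=0$ and $\delta>0$, and let $n_1,\dots,n_k$ be positive integers with sum $n$. For each of the intervals $[-\delta,1]$ and $[0,1+\delta]$, there exist $y$, $\alpha$ and a smooth $F$, with $\lambda'>0$ and $\rho$ taking values in that interval, such that $\pi$ has a strict local maximizer with tiers $(n_1,\dots,n_k)$.*

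If the lower bound is dropped altogether, the structure fails for global maximizers as well.

**Theorem 5.2.** *Let $\varepsilon_0=0$, and let $n_1,\dots,n_k$ be positive integers with sum $n$. There exist $y$, $\alpha$ and a smooth log-concave density $f$, with $\lambda'>0$ and $\rho<1$, such that every optimal solution has tiers $(n_1,\dots,n_k)$.*

For example, a seller of $n$ identical products may strictly prefer $n$ different prices, or $n-1$ joint best sellers.

### 5.2 Welfare and Stable Equilibria

The extra tiers in Theorem 5.2 come from revenue maximization. To see this, let $U(\mathbf v)=E\max_ju_j$, so that $U+\pi$ is total welfare.

**Proposition 5.3.** *Suppose only that $\lambda$ is strictly increasing. Then $q_2=\dots=q_n$ at*

*(a) every local maximizer of $U+\pi$; and*

*(b) every equilibrium at a common price for which $\alpha J$ has no eigenvalue greater than one.*

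The matrix $\alpha J$ is the Jacobian of the map from anticipated sales to realized sales. Part (b) therefore covers all linearly stable equilibria.

## 6 Concluding Remarks

We have shown that the single best seller of the logit model persists for probit demand and, with a constant no-purchase utility, for all tastes satisfying Assumption 1. The discount on the best seller is less robust: under probit demand it can become a premium.

Several questions remain. We have not shown that the change from equal sales to one best seller occurs at a single threshold in $\alpha$, as it does under MNL. Outside cases (i)–(iv), we have not shown that the remaining products have equal sales. Theorem 5.1 concerns local maxima, so global maxima may keep the structure on a somewhat larger class. Finally, Theorem 4.1 does not cover unequal price sensitivities, or products with a stronger network effect than the best seller.

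## Appendix A: Proofs of the Lemmas

**Proof of Lemma 2.1.** (a) Conditioning on $T_i$ gives $q_i=\int\lambda_iS=Q(v_i)$. For $j\ne i$, conditioning on all times other than $T_i$ gives
$$q_j=E\big[e^{-\Lambda(T_j+v_i)};\ T_j<T_k\text{ for all }k\ne i,j\big].$$
Since $f$ is bounded and continuous, we may differentiate under the expectation, and the derivative is continuous in $\mathbf v$. This gives the stated formula. The derivative $\partial q_i/\partial v_i$ follows from $\sum_{j=0}^nq_j=1$.

(b) By (a), $J_{ji}=D(v_i)\mathbf 1\{i=j\}-E[\lambda(T+v_i);I=j]$. Subtract the second column from the first.

(c) We have $\sum_iq_iv_i=U(\mathbf v)-E\varepsilon_I\ge v_1^+-C'$, since all the $\varepsilon_j$ have finite means. This gives the bound, and shows that maximizing sequences are bounded above.

As $v_i\to-\infty$, we have $|v_i|q_i\le|v_i|P(\varepsilon_i-\varepsilon_0>|v_i|)\to0$. Thus $\pi$ extends continuously to $[-\infty,\infty)^n$ and attains its maximum there. Suppose $v_i=-\infty$ at the maximum, and replace it by $-b$. Product $i$ then sells some $q_i>0$, and the other sales fall by at most $q_i$ in total. Revenue changes by $q_i(b-O(1))$, which is positive for large $b$. Hence the maximizer is finite. ∎

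We will use the following identity, in which $\Delta q_i=q_i(\mathbf v')-q_i(\mathbf v)$:
$$\pi(\mathbf v')-\pi(\mathbf v)=\sum_im_i\Delta q_i+\sum_i\alpha_i(\Delta q_i)^2-\sum_iq_i(\mathbf v')(v_i'-v_i).\tag{7}$$

Under Assumption 1, the function $\kappa=\lambda'/\lambda$ is positive and nonincreasing. Hence $\lambda\le\lambda(0)+\kappa(0)\Lambda$, and $\lambda'(x+1)\le C(1+\lambda(x))$ for some constant $C$. Also $T+v_1\le-\varepsilon_1$, and $\Lambda(-\varepsilon_1)$ is a unit exponential variable. Therefore $\lambda(T+v_1)$ and $\lambda'(T+v_1+1)$ are integrable. This justifies the differentiations below.

**Proof of Lemma 3.3.** For $x\le v_1$, let $P_x$ be the probability measure with density $\lambda(s+x)S(s)/Q(x)$. Define
$$e_j(x)=E[\lambda(T+x);I=j]/Q(x),\qquad j=0,\dots,n,$$
so that $\sum_je_j=D/Q$.

*Each $e_j$ is nonincreasing.* By log-concavity, $\lambda(s+x')/\lambda(s+x)$ is nonincreasing in $s$ when $x'>x$. So $P_x$ decreases with $x$ in the likelihood ratio order, and hence stochastically. If $T_j$ has a hazard rate, then $e_j(x)=\int\lambda_j\,dP_x$ with $\lambda_j$ nondecreasing, and the claim follows. If $\varepsilon_0=0$, then
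$$\frac{q_0}{e_0(x)}=\int_{-\infty}^0\frac{\lambda(s+x)}{\lambda(x)}S(s)\,ds,$$
which is nondecreasing in $x$, again by log-concavity.

*The margins.* By (7) and Lemma 2.1(a), stationarity means
$$\sum_{j=0}^n(m_i-m_j)e_j(v_i)=1,\qquad i=1,\dots,n.\tag{8}$$
This is equivalent to $M(v_i)=m_i$. If the smallest product margin were nonpositive, the left side of its equation would be nonpositive. So all product margins are positive. If product $k$ has the largest margin, then
$$1=\sum_j(m_k-m_j)e_j(v_k)\ge\sum_j(m_k-m_j)e_j(v_1)=1+(m_k-m_1)\sum_je_j(v_1).$$
Hence $m_1=m_k$. Consequently $A(x)/Q(x)=\sum_j(m_1-m_j)e_j(x)\ge1$ for $x\le v_1$, and (2) gives $M(x)\le m_1$.

The function $A$ is convex because $\lambda$ is convex and $m_1-m_I\ge0$. The function $Q$ is strictly convex because $\Lambda$ is.

*Monotonicity of $M$.* If $F$ is Gumbel, then $\lambda$ is an exponential function and $M$ is constant. Suppose instead that $\varepsilon_0=0$. We use the standard iteration argument for monotone Markov kernels (Daley 1968). For $\boldsymbol\xi\in\mathbb R^n$, put $\xi_0=0$ and
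$$(\Gamma\boldsymbol\xi)(x)=\frac{Q(x)}{D(x)}+\frac{E[\xi_I\lambda(T+x)]}{D(x)} .$$
We claim that this is nondecreasing in $x$ if $\xi_1\ge\dots\ge\xi_n\ge0$. The first term equals $1/\sum_je_j(x)$, which is nondecreasing.

For the second term, given $T=s<0$, the index $I$ equals $j\ge1$ with probability proportional to $\lambda_j(s)$. For $j<k$, the ratio $\lambda_j/\lambda_k$ is nonincreasing. So $E[\xi_I\mid T=s]$ is nonnegative and nonincreasing on $s<0$, and it is zero at $s=0$. The law of $T$ weighted by $\lambda(T+x)$ decreases stochastically in $x$. This proves the claim.

The map $\boldsymbol\xi\mapsto((\Gamma\boldsymbol\xi)(v_i))_i$ therefore preserves the closed cone $\xi_1\ge\dots\ge\xi_n\ge0$. It is a contraction in the maximum norm, because $P(I=0)>0$. Its fixed point $\mathbf m$ thus lies in the cone, and $M=\Gamma\mathbf m$ is nondecreasing. ∎

**Proof of Lemma 3.4.** Relabel so that $i=2$. Then $m_1=m_2$ by Lemma 3.3. Take $\mathbf v'=\mathbf v+h\mathbf d$ with $|h|\le1$. For $j\notin\{1,2\}$,
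$$q_j(\mathbf v')=E[e^{-R_h};I=j],\qquad R_h=\Lambda(T+v_1+h)+\Lambda(T+v_1-h)-2\Lambda(T+v_1).$$
Since $0\le R_h\le h^2\lambda'(T+v_1+1)$, dominated convergence gives
$$\Delta q_j=-h^2E[\lambda'(T+v_1);I=j]+o(h^2).$$
Hence $\sum_im_i\Delta q_i=\sum_{j=0}^n(m_j-m_1)\Delta q_j=h^2A'(v_1)+o(h^2)$. By Lemma 2.1(b), $\Delta q_1=hD(v_1)+o(h)$ and $\Delta q_2=-hD(v_1)+o(h)$. So (7) becomes
$$\pi(\mathbf v')-\pi(\mathbf v)=h^2\big[A'(v_1)+(\alpha_1+\alpha_2)D(v_1)^2-2D(v_1)\big]+o(h^2).$$
At a local maximizer the bracket is nonpositive. ∎

## Appendix B: Proofs of Theorems 3.1 and 3.2

For standard normal tastes we need one identity. The density of $P_{v_i}$ is proportional to $e^{-(s+v_i)^2/2}\prod_{j\ne i}P(T_j>s)$. Integrating its derivative gives
$$\sum_{j\ne i}e_j(v_i)=-\int(s+v_i)\,dP_{v_i}(s),\tag{9}$$
where the sum includes $j=0$. When $\varepsilon_0=0$, the term $e_0(v_i)$ is the boundary term at $s=0$.

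**Proof of Theorem 3.1(b), cases (iii) and (iv).** Suppose (4) holds, and let
$$w(s)=\sum_{j=0}^n(m_n-m_j)\lambda_j(s).$$
By (8) and $m_n>m_2$,
$$\int(w-1)\,dP_{v_n}=0,\qquad\int(w-1)\,dP_{v_2}>0 .\tag{10}$$

We will show that $w'(s)>0$ whenever $w(s)=1$. Given this, $w-1$ has exactly one zero $s^*$, and it is negative before $s^*$ and positive after. The likelihood ratio $\ell=dP_{v_2}/dP_{v_n}$ is nonincreasing. Hence
$$\int(w-1)\,dP_{v_2}=\int(w-1)\big(\ell-\ell(s^*)\big)\,dP_{v_n}\le0,$$
which contradicts (10).

So suppose that $w(s)=1$ and $w'(s)\le0$, and write $\kappa_1=\kappa(s+v_1)$. For $j\ge2$ we have $m_n-m_j\ge0$ and $\lambda_j'(s)\ge\kappa_1\lambda_j(s)$. Also $\lambda_1'(s)=\kappa_1\lambda_1(s)$. Therefore
$$0\ge w'(s)\ge m_n\lambda_0'(s)+\kappa_1\big(1-m_n\lambda_0(s)\big),$$
that is,
$$m_n\big(\lambda_0(s)-\lambda_0'(s)/\kappa_1\big)\ge1 .\tag{11}$$

In case (iv), $\lambda_0=\lambda$, and $q_1\ge q_0$ means $v_1\ge0$. Thus $\lambda_0'(s)\ge\kappa_1\lambda_0(s)$, which contradicts (11).

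In case (iii), shift and rescale so that $F$ is standard normal. By (1), $1/\kappa_1\ge\lambda_1(s)\ge s+v_1$. So (11) implies
$$m_n\big(\lambda_0(s)-\lambda_0'(s)(s+v_1)\big)\ge1 .\tag{12}$$
From $w'(s)\le0$ and $\lambda'<1$ we also get
$$m_n\lambda_0'(s)\le(m_1-m_n)\lambda_1'(s)\le m_1-m_n.\tag{13}$$
Let $\xi=\sum_{j\ne1}e_j(v_1)>0$. By (9), the mean of $P_{v_1}$ is $-v_1-\xi$. Since $\lambda_0$ lies above its tangent at $s$,
$$e_0(v_1)\ge\lambda_0(s)-\lambda_0'(s)(s+v_1+\xi).$$
Now use (8) for product 1, together with (4):
$$\begin{aligned}1&=m_1e_0(v_1)+\sum_{j\ge2}(m_1-m_j)e_j(v_1)\ >\ m_ne_0(v_1)+(m_1-m_n)\xi\\&\ge m_n\big(\lambda_0(s)-\lambda_0'(s)(s+v_1)\big)+\big(m_1-m_n-m_n\lambda_0'(s)\big)\xi .\end{aligned}$$
By (12) and (13), the last line is at least one. This is a contradiction. ∎

**Proof of Theorem 3.1(c).** Suppose $d=v_1-v_n>0$. Then $2\alpha(q_1-q_n)=d+m_1-m_n\ge d$. On the other hand,
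$$q_1-q_n=\int(\lambda_1-\lambda_n)S<\int(\lambda_1-\lambda_n)P(T_1>s)P(T_n>s)\,ds .$$
The right side equals $P(T_1<T_n)-P(T_n<T_1)=P(|\varepsilon_1-\varepsilon_n|<d)$. By Cauchy–Schwarz, the density of $\varepsilon_1-\varepsilon_n$ is at most $\int f^2$. So $q_1-q_n<2d\int f^2$, and hence $\alpha>1/(4\int f^2)$.

For the limit, fix $\eta\in(0,1)$ and a vector $\mathbf v$ with $q_1\ge1-\eta$. It earns at least $\alpha(1-\eta)^2-O(1)$. By Lemma 2.1(c), an optimal solution earns at most $\alpha q_1+C$. Let $\alpha\to\infty$ and then $\eta\to0$. ∎

**Proof of Theorem 3.2.** Let $L=\sqrt{\log\alpha}$. Taking $v_1=2L\sqrt{1+\sigma^2}$ and sending the other $v_i$ to $-\infty$ yields revenue $\alpha-O(L)$. By Lemma 2.1(c), an optimal solution therefore satisfies $\alpha(1-q_1)+v_1^+=O(L)$. Since $q_1\to1$, eventually $v_1>0$. With $b=-v_n$, we obtain
$$p_1=\alpha+O(L),\qquad m_1=2\alpha+O(L),\qquad p_n=b+O(L),\qquad m_n=b+O(L).$$

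By Theorem 3.1, $v_2=\dots=v_n$. Write $e_j=e_j(v_n)$, and let $\mu$ be the mean of $P_{v_n}$. Equations (8) and (9) become
$$m_n(e_0+e_1)=1+m_1e_1,\qquad e_0+e_1+(n-2)e_n=b-\mu .\tag{14}$$

The measure $P_{v_1}$ is the law of $-\varepsilon_1-v_1$ conditioned on an event of probability $q_1\to1$. So its mean is $-v_1+o(1)$, and $e_1(v_1)$ is bounded away from zero. By stochastic monotonicity, $\mu\ge-O(L)$ and $e_1$ is bounded away from zero. By (14), the positive numbers $m_n$ and $e_0+e_1$ are each at most $b+O(L)$, and their product is at least a positive multiple of $\alpha$. Hence $b/L\to\infty$.

If $\sigma=0$, then $P_{v_n}$ is supported on $(-\infty,0]$. So $\mu\le0$ and $e_n\le e_1\le\lambda(v_1)=O(L)$. By (14), $e_0\ge b-O(L)$, and thus $e_1/e_0\to0$.

If $\sigma>0$, then the density of $P_{v_n}$ is a unit-variance normal density times a log-concave function. Such a distribution has variance at most one (Brascamp and Lieb 1976). By (1), $\lambda(x)=x^++O(1)$, and we have $\lambda_0(s)=\lambda(s/\sigma)/\sigma$. Since $-O(L)\le\mu\le b$, it follows that
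$$e_0=\mu/\sigma^2+O(L),\qquad e_1=\mu+O(L),\qquad e_n=O(1).$$
By (14), $(2+\sigma^{-2})\mu=b+O(L)$. Thus $\mu/L\to\infty$ and $e_1/e_0\to\sigma^2$.

In both cases, (14) gives $m_n/m_1\to\sigma^2/(1+\sigma^2)$. The estimates for $p_1$ and $p_n$ complete the proof. ∎

## Appendix C: Proofs for Section 5

Theorems 5.1 and 5.2 share a construction, which we give in two steps.

**Step 1: A market with small shares.** Let $\lambda$ be smooth and positive, with $\lambda'>0$ and $\Lambda(x)=\int_{-\infty}^x\lambda<\infty$. Let $V=\Lambda^{-1}$, $H(z)=zV(z)$ and $\eta=-zV''/V'$. Then $V'>0>V''$. With $z=\Lambda(x)$, differentiation gives
$$\eta=\frac{\Lambda\lambda'}{\lambda^2},\qquad\rho=3-\frac{V'V'''}{(V'')^2},\qquad H''=V'(2-\eta),\qquad H'''=|V''|\big((3-\rho)\eta-3\big).\tag{15}$$

For $t>0$, consider tastes with hazard rate $t\lambda$, which has the same index $\rho$. Set $\alpha=a/t$ and use the coordinates $z_i=\Lambda(v_i)$. Then
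$$q_i=t\int_{-\infty}^0\lambda(s+v_i)\exp\Big(-t\sum_j\Lambda(s+v_j)\Big)ds\ \le\ tz_i .\tag{16}$$
Let $\psi(z)=yz+az^2-H(z)$. As $t\to0$, we have $\pi/t\to\sum_i\psi(z_i)$ in $C^2$ on compact subsets of $(0,\infty)^n$, and $p_i\to\psi(z_i)/z_i$. Differentiation under the integral is valid in our examples, because $\lambda$, $\lambda'$ and $|\lambda''|$ have monotone integrable majorants near $-\infty$.

**Step 2: Splitting a flat point.** Suppose $H'''(z^*)=0$ and $H''(z^*)>0$. Choose $a=H''(z^*)/2$ and $y=H'(z^*)-2az^*$. Then $\psi'$, $\psi''$ and $\psi'''$ vanish at $z^*$, and
$$\psi^*:=\psi(z^*)=-(z^*)^3V''(z^*)/2>0 .$$

Let $\zeta_l=(n+1)^{-l}$ for $l=1,\dots,k$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $(-2,2)$. For small $h>0$, define
$$\psi_h(z^*+h\zeta)=\big(1-\chi(\zeta)\big)\psi(z^*+h\zeta)+\chi(\zeta)\Big(\psi^*-h^4\prod_l(\zeta-\zeta_l)^2\Big).$$
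Since $\psi(z)-\psi^*$ vanishes to fourth order at $z^*$, we have $\|\psi_h-\psi\|_{C^3}=O(h)$.

Replace $V$ by $V_h(z)=y+az-\psi_h(z)/z$. This changes $V$ only within $2h$ of $z^*$. For small $h$ it preserves $V'>0>V''$, so it defines a new hazard rate. By (15), it changes $\rho$, as a function of $z$, by $O(h)$.

The function $\psi_h$ has nondegenerate local maxima of value $\psi^*$ at the points $z^{(l)}=z^*+h\zeta_l$. Assign each product to one of these points, and take a small cube around the resulting vector. For small $t$, Step 1 shows that $\pi$ is strictly concave in $\mathbf z$ on the cube and has a unique maximizer there, which is interior. By uniqueness and symmetry, products assigned to the same point have equal sales and prices. Products assigned to different points have different sales and prices, since $q_i/t\to z^{(l)}$ and $p_i\to\psi^*/z^{(l)}$. Assigning $n_l$ products to $z^{(l)}$ thus gives a strict local maximizer with the required tiers.

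**Proof of Theorem 5.1.** We may assume $\delta<1/2$. Let $(\rho_-,\rho_+)$ be $(1,-\delta)$ or $(1+\delta,0)$. For small $\omega>0$, choose a smooth function $\rho$ that equals $\rho_-$ on $(-\infty,0]$, equals $\rho_+$ on $[\omega,\infty)$, and lies strictly between these values on $(0,\omega)$. Put
$$\tau(x)=1+\int_0^x(1-\rho)>0,\qquad\lambda(x)=\exp\int_0^x\frac{ds}{\tau(s)} .$$
This hazard rate is increasing and has index $\rho$. For $x\le0$ it equals $e^x$ or $(1-\delta x)^{-1/\delta}$, so the tastes have finite means.

At $x=0$ we have $\eta=\eta_0:=1/(2-\rho_-)<2$. As $\omega\to0$, $\eta\to\eta_0$ uniformly for $x\in[0,\omega]$. In both cases,
$$(3-\rho_-)\eta_0<3<(3-\rho_+)\eta_0 .$$
By (15), for small $\omega$ there is an $x^*\in(0,\omega)$ such that $H'''=0$ and $H''>0$ at $z^*=\Lambda(x^*)$. The value $\rho(x^*)$ is interior to the prescribed interval. So Step 2, with $h$ small, keeps $\rho$ in that interval. ∎

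**Proof of Theorem 5.2.** Start from the logistic hazard rate $\lambda(x)=e^x/(1+e^x)$. It has $\rho=1-e^x<1$, $V(z)=\log(e^z-1)$, $\eta=z/(e^z-1)<1$, and
$$H''(z)=2+\frac{e^{-z}\big(2(1-e^{-z})-z\big)}{(1-e^{-z})^2}.$$
This function is positive by (15). It tends to $\infty$ as $z\to0$, and to $2$ from below as $z\to\infty$. So it has a global minimizer $z^*$, at which we apply Step 2.

Now $\psi''=H''(z^*)-H''\le0$, with isolated zeros. So $\psi$ is strictly concave, with maximizer $z^*$ and $\psi(0+)=0$. The points $z^{(l)}$ are therefore exactly the global maximizers of $\psi_h$. It remains to make the seller prefer the prescribed group sizes.

For a smooth function $\beta$ supported near $z^*$, replace $\psi_h$ by $\psi_h+t\beta$ and adjust $V_h$ accordingly. With $h$ and $\beta$ fixed, this does not affect the conclusions of Steps 1 and 2 for small $t$. Expanding (16) gives, uniformly on compact sets,
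$$\pi=t\sum_i\psi_h(z_i)+t^2B(\mathbf z)+o(t^2),\qquad B(\mathbf z)=\sum_i\beta(z_i)-\sum_{i,j}W_h(z_i,z_j).\tag{17}$$
Here, with $v=V_h(z)$, $v'=V_h(z')$ and $\Lambda_h=V_h^{-1}$,
$$W_h(z,z')=\big(y+2a\Lambda_h(v)-v\big)\int_{-\infty}^0\Lambda_h'(s+v)\,\Lambda_h(s+v')\,ds .$$

For the unmodified logistic function at $z=z'=z^*$, the first factor equals $z^*V'(z^*)>0$, and its derivative in $v$ equals $1-\eta>0$. The integral has a positive derivative in $v'$ and a positive mixed derivative. Since $\Lambda_h-\Lambda$ has compact support and tends to zero in $C^2$, the mixed derivative $\partial^2W_h/\partial z\,\partial z'$ tends to some $\nu>0$, uniformly on $[z^*-h,z^*+h]^2$.

Consequently, when product $i$ is assigned to the point $z^{(l(i))}$,
$$\sum_{i,j}W_h(z_i,z_j)=\sum_ib_h(z_i)+\nu h^2\Big(\sum_i\zeta_{l(i)}\Big)^2+o(h^2),$$
where $b_h(z)=n[W_h(z,z^*)+W_h(z^*,z)-W_h(z^*,z^*)]$. Let $Z=\sum_ln_l\zeta_l$, and choose $\beta$ with $\beta(z^{(l)})=b_h(z^{(l)})+2\nu h^2Z\zeta_l$. Then
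$$B=\nu h^2\Big[Z^2-\Big(\sum_i\zeta_{l(i)}-Z\Big)^2\Big]+o(h^2).$$
By uniqueness of base-$(n+1)$ expansions, $\sum_i\zeta_{l(i)}=Z$ only for the prescribed group sizes. Fix $h$ so small that these assignments have strictly larger $B$ than all others.

Now let $t\to0$. By (16), $q_i\le tz_i$ and $p_i\le(\psi_h+t\beta)(z_i)/z_i$. Hence, for all $\mathbf z$,
$$\pi\le t\sum_i\big(\psi_h(z_i)+t\beta(z_i)\big)^+ .$$
By (17), the optimal revenue is at least $tn\psi^*-O(t^2)$. So every coordinate of an optimal solution approaches the set $\{z^{(1)},\dots,z^{(k)}\}$. Since $\psi_h\le\psi^*$, (17) shows that every limiting assignment maximizes $B$ among assignments.

For small $t$, every optimal solution therefore lies in a cube from Step 2 with the prescribed group sizes, and it is the unique maximizer in that cube. Finally, the modifications preserve $\lambda'>0$ and $\rho<1$. So the density $t\lambda e^{-t\Lambda}$ of $-\varepsilon_i$ is log-concave. ∎

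**Proof of Proposition 5.3.** In case (a), $\nabla U=\mathbf q$, so (7) gives $\nabla(U+\pi)=J^{\mathsf T}\mathbf m$. By Lemma 2.1(a), $J$ is strictly diagonally dominant by columns. Hence $\mathbf m=0$, that is, $v_i=y+2\alpha Q(v_i)$. In case (b), $v_i=y-p+\alpha Q(v_i)$. Put $\theta=2\alpha$ or $\theta=\alpha$, respectively. If $\theta=0$, all the $v_i$ are equal. Otherwise, strict convexity of $Q$ implies that they take at most two values.

It remains to exclude $v_1=v_2>v_n$. In that situation
$$v_1-v_n=\theta(q_1-q_n)<\theta D(v_1)(v_1-v_n),$$
so $\theta D(v_1)>1$. In case (b), Lemma 2.1(b) shows that $\alpha J$ has an eigenvalue greater than one. In case (a), (7) and Lemma 2.1(b) show that moving to $\mathbf v+h\mathbf d$ changes welfare by $h^2D(v_1)\big(2\alpha D(v_1)-1\big)+o(h^2)$, which is positive for small $h\neq0$. Both conclusions contradict the hypotheses. ∎
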